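# Triangle Counting with Predictions in Adjacency List Streams: Cube-Root Space and Optimal Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

We study one-pass triangle counting in the adjacency list model with an oracle that tells whether an edge lies in many triangles. For graphs with $m$ edges and $T$ triangles, and constant relative error, Chen et al. (2022) obtained space $\tilde O(\min\{m^{1/2},m^{2/3}/T^{1/3}\})$. We reduce this to
$$O\big(\min\{T^{1/2},\ m^{1/2}/T^{1/4},\ m^{3/4}/T^{1/2}\}\big),$$
which is polynomially smaller for every $T$ and is always $O(m^{1/3})$. The algorithm tolerates noisy oracles and maintains a running count. Among algorithms that maintain such a count, we prove that its space is optimal up to the word size, whatever threshold the oracle uses. For $T\le m$, this includes the dependence on the error. For algorithms that answer only at the end, we prove a matching lower bound at our threshold when $T\gg m^{2/3}$, and a weaker bound at every threshold. All lower bounds are unconditional.

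## 1 Introduction

The number of triangles is a basic statistic of a network, and estimating it in small space is among the most studied graph streaming problems. In the *adjacency list model*, the stream presents the vertices one after another, each with its list of neighbors. Here McGregor, Vorotnikova and Vu (2016) gave a one-pass $(1\pm\epsilon)$-approximation in space $\tilde O(\epsilon^{-2}m/\sqrt T)$.

Sampling algorithms are limited by *heavy* edges, those lying in many triangles, because missing one of them can change the estimate substantially. Following work on learned frequency estimation (Hsu et al., 2019), Chen et al. (2022) supplied the algorithm with an oracle that recognizes heavy edges. Their main theorem lowers the space to
$$\tilde O\big(\min\{\epsilon^{-2}m^{2/3}/T^{1/3},\ \epsilon^{-1}m^{1/2}\}\big).\tag{1}$$
To our knowledge, this is still the best bound, and no lower bound has been shown for adjacency list streams with an oracle.

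This leaves a natural question: *how much space can one bit of heaviness information per edge save?* We show that it saves polynomially more than (1) suggests, and we determine the answer for algorithms that keep a running count.

### 1.1 Our Results and Comparison to Previous Theoretical Works

An algorithm receives upper bounds $m$ and $T$ on the numbers of edges and triangles, with $1\le T\le m^{3/2}$, and must have error at most $\epsilon T$. Under the usual assumption that $T$ is accurate up to a constant factor, this is a $(1\pm O(\epsilon))$-approximation.

A triangle is *finished* once the lists of all three of its vertices have been read. A *tracking* algorithm reports an estimate of the number of finished triangles after every list. Each report, considered separately, must have error at most $\epsilon T$ with probability at least $2/3$. The last report solves the ordinary counting problem. The two algorithms cited above also credit each triangle when it finishes.

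Define
$$S(m,T)=\min\{T^{1/2},\ m^{1/2}T^{-1/4},\ m^{3/4}T^{-1/2}\}.$$

**Table 1.** Space in the adjacency list model for constant $\epsilon$, omitting logarithms.

| Result | Passes | Oracle | Space | $T=m^{1/2}$ | $T=m^{2/3}$ | $T=m$ | $T=m^{3/2}$ |
|---|---|---|---|---|---|---|---|
| McGregor et al. (2016) | 1 | no | $m/\sqrt T$ | $m^{3/4}$ | $m^{2/3}$ | $m^{1/2}$ | $m^{1/4}$ |
| Kallaugher et al. (2019) | 2 | no | $m/T^{2/3}$ | $m^{2/3}$ | $m^{5/9}$ | $m^{1/3}$ | $1$ |
| Chen et al. (2022) | 1 | yes | see (1) | $m^{1/2}$ | $m^{4/9}$ | $m^{1/3}$ | $m^{1/6}$ |
| **Theorem 1.1** | 1 | yes | $S(m,T)$ | $m^{1/4}$ | $m^{1/3}$ | $m^{1/4}$ | $1$ |

#### 1.1.1 Perfect Oracle

Let $N_e$ be the number of triangles containing the edge $e$. The *perfect oracle* with threshold $\rho>0$ labels $e$ heavy if $N_e\ge\rho$ and light otherwise. This is the oracle defined in Section 1.1.1 of Chen et al. Their pseudocode uses an order-dependent variant, and they note that (1) holds for both. We treat the variant in Remark A.5.

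**Theorem 1.1.** *For all $m$, $T$ and $\epsilon\in(0,1)$, there is a threshold $\rho$ such that Algorithm 1, given the perfect oracle, is a one-pass tracking algorithm with success probability $4/5$ and space*
$$O\Big(\epsilon^{-2}+\min\big\{\epsilon^{-1}T^{1/2},\ \ \epsilon^{-3/2}m^{1/2}T^{-1/4},\ \ \epsilon^{-2}m^{3/4}T^{-1/2}\big\}\Big).\tag{2}$$
*Its space is also always $O(m)$.*

For constant $\epsilon$, the bound is $O(S(m,T))$, which is smaller than (1) by a factor $\Omega(m^{1/12})$ for every $T$.

The theorem is never worse than (1), for any $\epsilon$. Since $m/\sqrt T\ge1$, the middle term of the minimum shows that (2) is $O(\epsilon^{-2}m^{2/3}/T^{1/3})$. A weighted geometric mean of the first two terms shows that (2) is $O(\epsilon^{-2}+\epsilon^{-4/3}m^{1/3})$. This is $O(\epsilon^{-1}\sqrt m)$ when $\epsilon\ge m^{-1/2}$, and otherwise $m\le\epsilon^{-1}\sqrt m$.

Section 2 outlines the algorithm, and Appendix A analyzes it.

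**Lower Bounds.** The next two theorems apply even to algorithms that are correct only on graphs with $O(m)$ edges and $\Theta(T)$ triangles, for suitable absolute constants.

**Theorem 1.2.** *Let $\epsilon\le10^{-4}$ and $S(\epsilon^2m,\epsilon^2T)\ge1$. For every threshold $\rho$, a one-pass tracking algorithm with the perfect oracle needs $\Omega(\epsilon^{-2}S(\epsilon^2m,\epsilon^2T))$ bits.*

Thus, for small constant $\epsilon$, tracking with a heavy edge oracle has space complexity $\tilde\Theta(S(m,T))$ over the whole range of $T$. For $\epsilon^{-2}\le T\le m$, the two theorems match in all three parameters, and the complexity is
$$\tilde\Theta\big(\min\{\epsilon^{-1}T^{1/2},\ \epsilon^{-3/2}m^{1/2}T^{-1/4}\}\big).$$

**Theorem 1.3.** *Write $S=S(m,T)$. Consider any one-pass algorithm with the perfect oracle whose final output has error at most $T/3$ with probability at least $2/3$.*

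*(a) For every threshold, it needs $\Omega(\min\{T^{1/3},S^{4/5}\})$ bits.*

*(b) If $T\ge m^{2/3}$, $\rho>1$ and $\rho=\Theta(ST/m)$, it needs $\Omega(S)$ bits.*

For constant $\epsilon$ and $T>(m/\epsilon)^{2/3}$, the threshold of Theorem 1.1 satisfies (b). In this range no algorithm, tracking or not, makes asymptotically better use of the same labels.

We do not determine whether a non-tracking algorithm with another threshold can beat $S$. We also leave open the optimal dependence on $\epsilon$ for $T>m$. The lower bounds are outlined in Section 3 and proved in Appendix B.

#### 1.1.2 Noisy Oracles

We use the noise model of Chen et al.

**Definition 1.4.** For $K\ge1$, a random labeling is a *$K$-noisy oracle* with threshold $\rho$ if every edge $e$ satisfies
$$\Pr[e\text{ heavy}]\le KN_e/\rho\qquad\text{and}\qquad N_e\Pr[e\text{ light}]\le K\rho.$$

Labels of different edges may be arbitrarily correlated.

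**Theorem 1.5.** *Theorem 1.1 holds for $K$-noisy oracles, with the same error and with (2) multiplied by $K$.*

The perfect oracle is $1$-noisy, so it suffices to prove this version.

**Related Empirical Works.** Chen et al. evaluate heaviness predictors on real networks. Boldrin and Vandin (2024) develop a practical predictor-based algorithm for edge streams. Our contribution is theoretical.

**Ideas from Prior Works.** McGregor et al. charge a triangle to the edge between its first and last vertices, and use an auxiliary edge sample to estimate the number of triangles on an edge. We use both ideas. Sampling in proportion to a predicted count appears in the value oracle algorithms of Chen et al.; we compute such predictions from the stream itself. Splitting vertices by degree is classical (Alon, Yuster and Zwick, 1997).

Our hard graphs extend the pointer jumping construction of Kallaugher et al. (2019), who used it for a conditional lower bound without an oracle. The restricted last player in the proof of Theorem 1.2 resembles the conservative protocols of Damm, Jukna and Sgall (1998) and Chakrabarti (2007). That proof also uses subset-sum reconstruction in the style of Dinur and Nissim (2003). Sawettamalya and Yu (2026) obtain an $\epsilon^{-2}$ factor for arbitrary order streams by a different composition argument. Theorem 1.3 adapts an argument of Wigderson (see Babai, Hayes and Kimmel, 2001; Viola and Wigderson, 2007).

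**Preliminaries.** Graphs are simple, with vertices in $[n]$ and $m\le n^2$. The order of the stream is arbitrary and fixed in advance. We write $x<y$ if the list of $x$ precedes that of $y$.

Lists are read one entry at a time, and the oracle is accessed through the label of each arriving edge. An edge has the same label at both of its occurrences, and labels are independent of the algorithm's coins. Upper bounds count words of $O(\log(n/\epsilon))$ bits.

In a triangle $x<z<y$, we call $xz$ the *short* edge and $xy$ the *long* edge.

## 2 Triangle Counting in the Adjacency List Model

An edge stored at its first occurrence detects every triangle in which it is the short or the long edge. We can therefore count a triangle through either of two edges, and we use the labels of both.

**Triangles with a Light Edge.** If the short or the long edge is light, we charge the triangle to a light one. A light edge receives fewer than $\rho$ charges, so a sample of $O(\epsilon^{-2}m\rho/T)$ light edges suffices.

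We call the remaining triangles *doubly heavy*. To count them, we only sample among the $O(T/\rho)$ heavy edges. In contrast, the auxiliary sample of Chen et al. is drawn from all $m$ edges. We use one of two methods, depending on $T$.

**Sparse Mode.** We store heavy edges at rate $q$ and call them *scouts*. When the list of $z$ is read, the scouts $xy$ reveal a $q$-fraction, in expectation, of the doubly heavy triangles with short edge $xz$. None of these triangles has finished yet.

If $c$ of them are revealed, we keep $xz$ with probability about $p(c+1)$ and count its triangles exactly from then on. The scouts affect only the sampling probabilities, so their errors introduce no bias. The variance is $O(T/(pq))$, which permits $p=q=O(1/(\epsilon\sqrt T))$.

**Dense Mode.** We charge a doubly heavy triangle to its long edge if its last vertex has degree at most $\sqrt m$, and to its short edge otherwise. No edge receives more than $3\sqrt m$ charges, so the rate $O(\sqrt m/(\epsilon^2T))$ suffices.

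With $\tau=\min\{\epsilon\sqrt T,\sqrt m\}$, the total space is
$$O\big(\epsilon^{-2}(1+m\rho/T+\tau\min\{1,1/\rho\})\big).$$
Optimizing $\rho$ gives (2).

## 3 Lower Bounds in the Adjacency List Model

The hard input consists of bits $a\in\{0,1\}^R$, pointers $\sigma\in[R]^r$ and an index $j\in[r]$. We build a graph that has $\Theta(T)$ extra triangles exactly when $a_{\sigma_j}=1$.

The new difficulty is that the oracle might reveal this bit. We prevent this separately for each class of edges. Either the class lies in too few triangles ever to be heavy, or we add padding triangles that make all its edges heavy. Padding must add only $O(T)$ triangles, which limits $r$ and $R$. For every threshold, these limits still allow $r=R=\Omega(S)$.

A tracking algorithm can be queried as soon as the relevant triangles finish, before the other pointers reappear in the stream. This gives a bound of $\Omega(r)$ with $R=r$, and combining $\Theta(\epsilon^{-2})$ instances gives Theorem 1.2. An algorithm that answers only at the end sees all the pointers again. For it we need $R=r^2$, which we obtain by unbalancing the graph.

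## References

- N. Alon, R. Yuster and U. Zwick. Finding and counting given length cycles. *Algorithmica*, 1997.
- L. Babai, T. Hayes and P. Kimmel. The cost of the missing bit: communication complexity with help. *Combinatorica*, 2001.
- C. Boldrin and F. Vandin. Fast and accurate triangle counting in graph streams using predictions. arXiv:2409.15205, 2024.
- A. Chakrabarti. Lower bounds for multi-player pointer jumping. *CCC*, 2007.
- J. Y. Chen, T. Eden, P. Indyk, H. Lin, S. Narayanan, R. Rubinfeld, S. Silwal, T. Wagner, D. P. Woodruff and M. Zhang. Triangle and four cycle counting with predictions in graph streams. *ICLR*, 2022. arXiv:2203.09572.
- C. Damm, S. Jukna and J. Sgall. Some bounds on multiparty communication complexity of pointer jumping. *Computational Complexity*, 1998.
- I. Dinur and K. Nissim. Revealing information while preserving privacy. *PODS*, 2003.
- C.-Y. Hsu, P. Indyk, D. Katabi and A. Vakilian. Learning-based frequency estimation algorithms. *ICLR*, 2019.
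- J. Kallaugher, A. McGregor, E. Price and S. Vorotnikova. The complexity of counting cycles in the adjacency list streaming model. *PODS*, 2019.
- A. McGregor, S. Vorotnikova and H. T. Vu. Better algorithms for counting triangles in data streams. *PODS*, 2016.
- P. Sawettamalya and H. Yu. Gap-majority lemmas in communication complexity. arXiv:2607.07396, 2026.
- E. Viola and A. Wigderson. One-way multi-party communication lower bound for pointer jumping with applications. *FOCS*, 2007.

## A Omitted Proofs from Section 2

We write a stored edge as $(x,v)$ with $x<v$. It is *open* until the list of $v$ has been processed, and *closed* afterwards. The current vertex $w$ *completes* $(x,v)$ if both $x$ and $v$ occur in the list of $w$. With $O(1)$ bits per stored edge, we can detect this and record the label of $xw$. No list needs to be stored.

We use three independent hash functions $f_0,f_1,f_2$ on unordered pairs of vertices. Each is pairwise independent and uniform on $\{1/P,2/P,\dots,1\}$, where $P\in[n^2,2n^2]$ is a power of two, and each takes $O(1)$ words.

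Sampling rates are rounded up to multiples of $1/P$. This preserves the variance bounds below and changes the space bounds by a constant factor at most. We ignore the rounding of accumulated weights, for which $O(\log(n/\epsilon))$ bits of precision suffice.

**Algorithm 1: Tracking Triangles in the Adjacency List Model**

*Input:* $m$, $T$, $\epsilon$, and a number $W>0$ with $\mathbb E\sum_{e\text{ light}}N_e^2\le W$.

*Initialization.* Set
$$\tau=\min\{\epsilon\sqrt T,\sqrt m\},\qquad p_0=\min\Big\{1,\frac{20W}{\epsilon^2T^2}\Big\},\qquad p=q=\min\Big\{1,\frac{60\tau}{\epsilon^2T}\Big\}.$$
The mode is *sparse* if $\epsilon\sqrt T\le\sqrt m$ and *dense* otherwise. The sets $E_L,E_H,E_Q$ start empty. The sums $A_L,A_H$ and all edge counters start at zero.

For each vertex $w$, perform Step 1 while reading its list, and the other steps when the list ends.

1. **Sample.** For each entry $e=wv$ that is not already stored:
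   - If $e$ is light and $f_0(e)\le p_0$, add $(w,v)$ to $E_L$.
   - If $e$ is heavy and $f_1(e)\le p$, add $(w,v)$ to $E_H$ with $\pi_e=p$.
   - If $e$ is heavy, the mode is sparse and $f_2(e)\le q$, add $(w,v)$ to $E_Q$.
2. **Light edges.**
   - For each open edge of $E_L$ completed by $w$, increment its counter.
   - For each closed $(x,v)\in E_L$ completed by $w$ with $xw$ heavy, add $1/p_0$ to $A_L$.
   - For each $(x,w)\in E_L$, add its counter divided by $p_0$ to $A_L$.
3. **Heavy edges, sparse mode only.**
   - For each closed $e=(x,v)\in E_H$ completed by $w$ with $xw$ heavy, add $1/\pi_e$ to $A_H$.
   - For heavy $xw$, let $c_{xw}$ be the number of open $(x,v)\in E_Q$ completed by $w$. Whenever $c_{xw}>0$, set $\pi_{xw}=\min\{1,p(c_{xw}+1)\}$. If also $f_1(xw)\le\pi_{xw}$, store $(x,w)$ in $E_H$ with this value, replacing any earlier record.
4. **Heavy edges, dense mode only.**
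   - For each open $(x,v)\in E_H$ completed by $w$ with $xw$ heavy, increment its counter.
   - If $\deg w>\sqrt m$, add $1/p$ to $A_H$ for each closed $(x,v)\in E_H$ completed by $w$ with $xw$ heavy.
   - If $\deg w\le\sqrt m$, add the counter of each $(x,w)\in E_H$, divided by $p$, to $A_H$.
5. **Report** $A_L+A_H$.

The tests in Step 1 have the same outcome at both occurrences of an edge. Hence an edge that passes is stored at its first occurrence, with the correct orientation. The positive values $c_{xw}$ are found by scanning $E_Q$. The space is therefore $O(1+|E_L|+|E_H|+|E_Q|)$, which is always $O(m)$.

Fix the end of some list. Let $t_H$ be the number of finished doubly heavy triangles, and $t_L$ the number of other finished triangles.

We use the following consequence of pairwise independence. For numbers $\ell_e$ and rates $\pi_e$ that do not depend on the hash function $f$, the sum $A=\sum_e\ell_e\mathbf 1[f(e)\le\pi_e]/\pi_e$ satisfies
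$$\mathbb EA=\sum_e\ell_e,\qquad \operatorname{Var}A=\sum_e\ell_e^2\,(1/\pi_e-1).\tag{3}$$

**Lemma A.1.** *Given the labels, $A_L$ has mean $t_L$. Moreover, $\mathbb E(A_L-t_L)^2\le\epsilon^2T^2/20$.*

*Proof.* Charge each triangle counted by $t_L$ to its long edge if that edge is light, and to its short edge otherwise. Let $\ell_e\le N_e$ be the charge on the light edge $e$.

Consider a triangle $x<z<y$. If it is charged to $xy$ and this edge is sampled, Step 2 records it at $z$ and credits it at $y$. If it is charged to $xz$ and this edge is sampled, Step 2 credits it at $y$. Nothing else is credited. Thus $A_L$ has the form (3) with rate $p_0$. It is exact if $p_0=1$. Otherwise its mean squared error is at most $W/p_0\le\epsilon^2T^2/20$. ∎

**Lemma A.2.** *Fix a labeling with $h$ heavy edges. In sparse mode, for any rates $p,q\in(0,1]$, the sum $A_H$ has mean $t_H$ and variance at most $6T/(pq)$. It is exact if $p=1$. At the end of the stream,*
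$$\mathbb E(|E_H|+|E_Q|)\le(p+q)h+pqT.$$

*Proof.* For a heavy edge $e$, let $D_e$ be the number of doubly heavy triangles with short edge $e$. Let $\ell_e\le D_e$ count the finished ones. Then $\sum_eD_e\le T$ and $\sum_e\ell_e=t_H$.

Let $e=xz$ with $x<z$. The open scouts $(x,y)$ completed by $z$ are exactly the scouts among the long edges of these $D_e$ triangles. Those long edges are distinct. So $c_e$ is a sum of $D_e$ pairwise independent indicators, with mean $\mu=qD_e$ and variance at most $\mu$. If $D_e>0$, Chebyshev's inequality gives $\Pr[c_e\le\mu/2]\le4/\mu$, and hence
$$\mathbb E\frac1{c_e+1}\le\frac4\mu+\frac2\mu=\frac6{qD_e}.\tag{4}$$

After $z$ is processed, $e$ belongs to $E_H$ exactly when $f_1(e)\le\pi_e=\min\{1,p(c_e+1)\}$. Step 1 handles the case $c_e=0$, and Step 3 handles the rest. All $D_e$ triangles finish later, and each adds $1/\pi_e$ to $A_H$ if $e\in E_H$.

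Condition on $f_2$, which fixes all the rates $\pi_e$. By (3), the conditional mean of $A_H$ is $t_H$. The conditional variance is at most $\sum_eD_e^2/(p(c_e+1))$, and is zero if $p=1$. Since the conditional mean does not depend on $f_2$, (4) yields
$$\operatorname{Var}A_H\le\sum_e\frac{6D_e}{pq}\le\frac{6T}{pq}.$$
Finally, $\mathbb E|E_Q|=qh$ and $\mathbb E|E_H|\le\sum_ep(qD_e+1)\le pqT+ph$. ∎

**Lemma A.3.** *Fix a labeling with $h$ heavy edges. In dense mode, $A_H$ has mean $t_H$ and variance at most $3\sqrt m\,T/p$. It is exact if $p=1$, and $\mathbb E|E_H|\le ph$.*

*Proof.* Charge a finished doubly heavy triangle $x<z<y$ to $xy$ if $\deg y\le\sqrt m$, and to $xz$ otherwise. Step 4 computes the sum (3) for these charges $\ell_e$, with rate $p$.

An edge receives at most $\sqrt m$ charges as a long edge, because each uses a different neighbor of an endpoint of degree at most $\sqrt m$. It receives at most $2\sqrt m$ charges as a short edge, because each uses a different vertex of degree greater than $\sqrt m$. Hence $\sum_e\ell_e^2\le3\sqrt m\,T$, and (3) applies. ∎

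**Proposition A.4.** *Suppose the expected number of heavy edges is at most $h$, and $\mathbb E\sum_{e\text{ light}}N_e^2\le W$. If Algorithm 1 is stopped upon exceeding a suitable budget of*
$$O\big(\epsilon^{-2}(1+mW/T^2+h\tau/T)\big)$$
*words, then each report has error at most $\epsilon T$ with probability at least $4/5$.*

*Proof.* With the chosen rates, Lemmas A.2 and A.3 give $\mathbb E(A_H-t_H)^2\le\epsilon^2T^2/20$ in both modes. Given the labels, the errors of $A_L$ and $A_H$ are independent and have mean zero. By Lemma A.1, the total mean squared error is at most $\epsilon^2T^2/10$. So the error exceeds $\epsilon T$ with probability at most $1/10$.

In sparse mode, $pqT=O(\epsilon^{-2})$. Thus, in both modes, the expected number of edges ever stored is at most $p_0m+2ph+O(\epsilon^{-2})$. Ten times this number is exceeded with probability at most $1/10$. ∎

*Proof of Theorems 1.1 and 1.5.* The $N_e$ are integers with sum at most $3T$. By Definition 1.4,
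$$\mathbb E\sum_{e\text{ light}}N_e^2\le3K\rho T,\qquad \sum_e\Pr[e\text{ heavy}]\le\sum_e\min\{1,KN_e/\rho\}\le3T\min\{1,K/\rho\}.$$
Proposition A.4 therefore gives space
$$O\big(\epsilon^{-2}(1+K\rho m/T+\tau\min\{1,K/\rho\})\big).$$

Let $\lambda=\tau T/m$ and choose $\rho=\min\{\lambda,\sqrt\lambda\}$. If $\lambda\le1$, the last two terms in the parentheses are $O(K\tau)$. If $\lambda>1$, they are $O(K\tau/\sqrt\lambda)$. The space is thus
$$O\Big(\epsilon^{-2}+K\epsilon^{-2}\min\big\{\tau,\sqrt{\tau m/T}\big\}\Big).$$
Substituting $\tau\le\epsilon\sqrt T$ gives the first two terms of the minimum in (2). Substituting $\tau\le\sqrt m$ gives the third. ∎

**Remark A.5 (The order-dependent oracle).** The variant in the pseudocode of Chen et al. labels $e$ heavy if it is the long edge of at least $\rho$ triangles. We do not claim (2) for this variant, but scouts improve the factor $\epsilon^{-2}$ in (1) to $\epsilon^{-4/3}$, up to an additive $\epsilon^{-2}$.

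Let $B=\epsilon^{-4/3}m^{2/3}T^{-1/3}$. Assume $B\le\epsilon^{-1}\sqrt m$, as otherwise the second term of (1) is smaller. Set
$$\rho=\epsilon^2BT/m,\qquad W=\rho T,\qquad q=\epsilon^2B^2/m,\qquad p=\min\{1,120B/m\}.$$
In Step 2, count only triangles with a light long edge; their squared charges sum to at most $W$. Count the others in sparse mode, allowing any edge into $E_H$ as a short edge. The proofs of Lemmas A.1 and A.2 bound each variance by $\epsilon^2T^2/20$. The expected number of stored edges is at most $p_0m+qT/\rho+pm+pqT=O(B+\epsilon^{-2})$.

## B Omitted Proofs from Section 3

We allow the algorithm a free random string. For real $m,T$ with $S(m,T)\ge1$, put
$$u=m/T,\qquad\nu=\sqrt{\min\{m,T\}},\qquad k=\lceil\rho\rceil.$$
Then $S(m,T)=\min\{\nu,\sqrt{u\nu}\}$, and an edge is heavy exactly when $N_e\ge k$.

### B.1 Graphs on Which the Oracle Does Not Help

For a positive integer $d$, define
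$$\operatorname{cap}(d)=\begin{cases}du&\text{if }d<k,\\ \min\{du,\ d/k\}&\text{if }d\ge k.\end{cases}$$
A pair of positive integers $(r,R)$ is *feasible* if there are positive integers $b,c$ with
$$bc\le4\nu^2,\qquad r\le\operatorname{cap}(b),\qquad R\le\operatorname{cap}(c).$$

**Lemma B.1.** *Let $(r,R)$ be feasible. There is an integer $\Delta\ge T$ with the following property. For every $a\in\{0,1\}^R$, $\sigma\in[R]^r$ and $j\in[r]$, there is a graph on a fixed set of $O(m)$ vertices, with at most $72m$ edges and $32T$ triangles, whose labeled stream has four consecutive segments such that:*

1. *The segments are determined by $(a,\sigma)$, $(a,j)$, $(j,\sigma_j)$ and $(j,\sigma)$, respectively.*
2. *The number of triangles finishing in each segment is independent of $(a,\sigma,j)$, except for $\Delta a_{\sigma_j}$ additional triangles in the third segment.*

*Proof.* Let $\alpha=\lceil T/m\rceil$. Since $1\le r\le bu$ and $1\le R\le cu$, we have $\alpha\le b,c$. Also $\alpha\nu^2\le2T$, so $\alpha bc\le8T$. Set $g=\lceil T/(\alpha bc)\rceil$ and $\Delta=g\alpha bc$. Then $T\le\Delta\le8T$ and $gbc\le8m$. The graph consists of $g$ disjoint copies of the following construction.

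*The core.* Take disjoint vertex sets

- $X_{i,\beta}$ of size $\alpha$, for $i\in[R]$ and $\beta\in\{0,1\}$;
- $Z$ of size $b$;
- $Y_\ell$ of size $c$, for $\ell\in[r]$.

There are three classes of edges. Class $XZ$ joins $X_{i,a_i}$ completely to $Z$ for each $i$. Class $XY$ joins $X_{\sigma_\ell,1}$ completely to $Y_\ell$ for each $\ell$. Class $ZY$ joins $Z$ completely to $Y_j$.

A core triangle must use $Z$, $Y_j$ and $X_{\sigma_j,1}$. So all copies together have $\Delta a_{\sigma_j}$ core triangles. Over all copies, the classes have $\Delta R/c$, $\Delta r/b$ and $gbc$ edges, and each of these is at most $8m$.

*Padding.* An edge of class $XZ$, $XY$ or $ZY$ lies in at most $c$, $b$ or $\alpha$ core triangles, respectively. If this bound is at least $k$, we *pad* the class: in each copy, add $k$ new vertices adjacent to every endpoint of an edge of that class.

The triangles through a padding vertex correspond exactly to the edges of its class in its copy. Hence all edges of a padded class are heavy, and all edges of an unpadded class are light, whatever the input.

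If $XZ$ is padded, feasibility gives $kR\le c$. If $XY$ is padded, it gives $kr\le b$. If $ZY$ is padded, then $k\le\alpha$. The cost per copy is therefore as follows.

| Padded class | New triangles | New edges, at most |
|---|---|---|
| $XZ$ | $kR\alpha b\le\alpha bc$ | $k(R\alpha+b)\le2bc$ |
| $XY$ | $kr\alpha c\le\alpha bc$ | $k(r\alpha+rc)\le2bc$ |
| $ZY$ | $kbc\le\alpha bc$ | $k(b+c)\le2bc$ |

In total there are at most $24m+6gbc\le72m$ edges and $4\Delta\le32T$ triangles. The same estimates bound the number of vertices by $O(m)$.

An edge from a padding vertex to $v$ lies in as many triangles as $v$ has neighbors in the padded class. For $v\in Z$ or $v\in Y_\ell$, this number is $R\alpha$, $c$, $\alpha$ or $b$, depending only on the class and the side containing $v$. For $v$ in an $X$-set, it is determined by $(a,\sigma)$.

*The stream.* The segments contain the lists of the following vertices, from all copies:

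1. the $X$-sets, and the padding vertices of $XZ$ and $XY$;
2. $Z$, and the padding vertices of $ZY$;
3. $Y_j$;
4. the other sets $Y_\ell$.

The lists and their labels have the dependencies claimed in the first statement.

For the second statement, core triangles finish in segment 3. When present, the $gkR\alpha b$ padding triangles of $XZ$ finish in segment 2, and the $gkbc$ padding triangles of $ZY$ finish in segment 3. The padding of $XY$ contributes $gk\alpha c$ triangles to segment 3 and $(r-1)gk\alpha c$ to segment 4. None of the padding counts depends on the input. ∎

In both reductions below, we begin the stream with a fixed disjoint clique having between $T$ and $4T$ triangles. It has $O(T^{2/3})=O(m)$ edges and ensures that the total count is $\Theta(T)$.

### B.2 Proof of Theorem 1.2

**Lemma B.2.** *If $S=S(m,T)\ge2$, then $r=R=\lfloor S/2\rfloor$ is feasible for every $k$.*

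*Proof.* We have $\nu\ge S$ and $u\nu\ge S^2$. If $k\le2\nu/S$, take $b=c=\lceil\nu\rceil$. Then $\operatorname{cap}(b)\ge\min\{u\nu,\nu/k\}\ge S/2$. Otherwise take $b=c=\lceil\nu/S\rceil\le2\nu/S<k$. Then $\operatorname{cap}(b)\ge u\nu/S\ge S$. In both cases $bc\le4\nu^2$. ∎

*Proof of Theorem 1.2.* Taking the median of a constant number of copies, we may assume that each report fails with probability at most $10^{-3}$. Let $s$ be the resulting space in bits.

Set $L=\lfloor(100\epsilon)^{-2}\rfloor\ge10^4$. For $\lambda\ge1$, we have $S(\lambda m,\lambda T)\ge\lambda^{1/4}S(m,T)$. Hence
$$S(m/L,T/L)\ge10\,S(\epsilon^2m,\epsilon^2T)\ge10.$$
Let $r=R=\lfloor S(m/L,T/L)/2\rfloor\ge5$. It suffices to prove $s=\Omega(Lr)$.

*The reduction.* Take $L$ disjoint graphs from Lemma B.1, with parameters $(m/L,T/L)$ and independent uniform inputs $(a^i,\sigma^i,j_i)$. Define
$$\xi_i=\sigma^i_{j_i},\qquad v_i=a^i_{\xi_i}.$$
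We write $a,\sigma,j,\xi,v$ for the corresponding tuples over $i\in[L]$.

Let $M_1$ be the memory after all first segments, and $M_2$ the memory after all second segments. Given the random string, $M_1$ is a function of $(a,\sigma)$, and $M_2$ is a function of $(M_1,a,j)$.

A decoder who knows $(M_2,j,\xi)$ can choose any $J\subseteq[L]$ and continue from $M_2$ with the third segments of the graphs in $J$. The result is a prefix of a valid stream. Subtracting known constants from the report and dividing by $\Delta\ge T/L$ gives a number $F(J)$. With probability at least $1-10^{-3}$,
$$\Big|F(J)-\sum_{i\in J}v_i\Big|\le\epsilon L\le0.01\sqrt L.\tag{5}$$

*Decoding.* By Markov's inequality, with probability at least $0.99$, (5) holds for at least $90\%$ of the sets $J$. The decoder outputs any $v'\in\{0,1\}^L$ that satisfies (5), in place of $v$, for at least $90\%$ of the sets. If there is none, it outputs zero.

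Suppose both $v$ and $v'$ have this property and differ in $d\ge1$ places. For uniform $J$, the sum $\sum_{i\in J}(v_i-v'_i)$ is a shifted $\mathrm{Bin}(d,1/2)$ variable, so it takes each value with probability at most $1/\sqrt d$. Its absolute value is at most $0.02\sqrt L$ with probability at least $0.8$. Therefore
$$0.8\le(0.04\sqrt L+1)/\sqrt d\le0.05\sqrt{L/d},$$
and $d\le L/256$.

It follows that $\Pr[v'_i=v_i]\ge0.98$ for uniform $i\in[L]$. Fix a random string for which this still holds. Now $v'$ is a function of $(M_2,j,\xi)$.

*Information about the pointers.* Write $\xi_{-i}$ for $\xi$ without its $i$th entry, and let
$$\delta_i=I(\xi_i;M_1\mid a,j,\xi_{-i}).$$
For $1\le t<r$, let $\xi_{i,t}=\sigma^i_{j_i+t}$, with indices modulo $r$. Shifting $j_i$ by $t$ preserves the input distribution and does not change $M_1$. Thus
$$\delta_i=I(\xi_{i,t};M_1\mid a,j,\xi_{-i})\le I(\xi_{i,t};M_1\mid a,j,\xi).$$
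The inequality holds because $\xi_i$ and $\xi_{i,t}$ are independent given $(a,j,\xi_{-i})$. Given $(a,j,\xi)$, all the $\xi_{i,t}$ are independent. Summing over $i$ and $t$ therefore gives
$$(r-1)\sum_i\delta_i\le H(M_1)\le s.\tag{6}$$

*Information about the bits.* For $i\in[L]$ and $\ell\in[r]$, let $\eta_{i,\ell}=I(a^i_\ell;M_2,j,\xi)$. The bits of $a$ are independent of one another and of $(j,\xi)$. Hence
$$\sum_{i,\ell}\eta_{i,\ell}\le I(a;M_2\mid j,\xi)\le s.\tag{7}$$

*Conclusion.* By Pinsker's inequality, a pair of variables with mutual information $\delta$ is within total variation distance $\sqrt\delta$ of the product of its marginals.

Let $V_i=(a,j,\xi_{-i},M_1)$. Then $I(\xi_i;V_i)=\delta_i$, and $V_i$ determines $M_2$. So the event $v'_i=a^i_{\xi_i}$ is determined by $(V_i,\xi_i)$. Replacing the second argument by an independent uniform $\ell\in[r]$ changes its probability by at most $\sqrt{\delta_i}$.

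After this replacement, for each fixed $\ell$, the decoder guesses the uniform bit $a^i_\ell$ from $(M_2,j,\xi_{-i})$. It succeeds with probability at most $1/2+\sqrt{\eta_{i,\ell}}$. Averaging over $i$ and $\ell$, and using concavity with (6) and (7), we obtain
$$0.98\le\frac12+\sqrt{\frac{s}{L(r-1)}}+\sqrt{\frac{s}{Lr}}.$$
Hence $s=\Omega(Lr)$. ∎

### B.3 Proof of Theorem 1.3

The next lemma is Wigderson's pointer jumping bound, in the form we need. We include a proof.

**Lemma B.3.** *Let $R=r^2$, and let $a,\sigma,j$ be independent and uniform. Alice sees $(a,\sigma)$ and sends $s$ bits to Bob. Bob sees $(a,j)$ and sends $s$ bits to Charlie. Charlie sees $(\sigma,j)$ and outputs $a_{\sigma_j}$ with probability at least $2/3$. Then $s=\Omega(r)$.*

*Proof.* We may assume that the protocol is deterministic. Let $\gamma=5\cdot10^{-5}$, and suppose that $s+1\le\gamma r$. Write $a_\sigma=(a_{\sigma_1},\dots,a_{\sigma_r})$.

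For $\mu\in\{0,1\}^s$, let $B_\mu(a)$ list Bob's messages for $j=1,\dots,r$ when he receives $\mu$. This function partitions $\{0,1\}^R$ into at most $2^{rs}$ classes. Charlie's $r$ corresponding answers are determined by $\sigma$ and the class of $a$. Let $\mathcal E_\mu$ be the event that these answers differ from $a_\sigma$ in at most $0.4r$ places.

For Alice's actual message, the expected number of wrong answers is at most $r/3$. Markov's inequality gives $\Pr[\bigcup_\mu\mathcal E_\mu]\ge1/6$.

Now fix $\mu$, without conditioning on Alice sending it. Draw $a'$ uniformly from the class of $a$, independently of $\sigma$. By Hoeffding's inequality, at most $2^Re^{-\gamma R}$ strings agree with a given string in more than $0.505R$ places. Summing over classes $\mathcal A$, the probability that $a$ and $a'$ agree in that many places is at most
$$\sum_{\mathcal A}\frac{|\mathcal A|}{2^R}\cdot\frac{2^Re^{-\gamma R}}{|\mathcal A|}\le2^{rs}e^{-\gamma r^2}\le2^{-r}.$$
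Since the pointers are independent and uniform,
$$\Pr[a_\sigma=a'_\sigma]\le0.505^r+2^{-r}\le2\cdot2^{-r}e^{0.01r}.$$

A Hamming ball of radius $0.4r$ in $\{0,1\}^r$ has at most $2^re^{-0.02r}$ points. Applying Cauchy–Schwarz for each class and each $\sigma$, and then Jensen's inequality, gives
$$\Pr[\mathcal E_\mu]^2\le2^re^{-0.02r}\Pr[a_\sigma=a'_\sigma]\le2e^{-0.01r}.$$
A union bound over $\mu$ yields $1/6\le2^s\sqrt2\,e^{-0.005r}$. For large $r$, this contradicts $s\le\gamma r$. ∎

*Proof of Theorem 1.3.* Suppose $(r,r^2)$ is feasible. In Lemma B.1, let Alice run the algorithm on the first segment, Bob on the second, and Charlie on the last two. The total triangle count is a known constant plus $\Delta a_{\sigma_j}$, with $\Delta\ge T$. An estimate with error at most $T/3$ therefore determines $a_{\sigma_j}$. By Lemma B.3, the algorithm uses $\Omega(r)$ bits. It remains to find feasible pairs.

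*(a)* Let
$$w=\min\{\nu^{2/3},(u\nu)^{2/5}\}=\min\{T^{1/3},S^{4/5}\}.$$
We may assume $w\ge2$. Choose $b$ and $c$ from the following table. The bounds on $\operatorname{cap}$ use $u\nu\ge w^{5/2}$.

| Range of $k$ | $b$ | $c$ | $\operatorname{cap}(b)\ge$ | $\operatorname{cap}(c)\ge$ |
|---|---|---|---|---|
| $k\le2\nu w^{-3/2}$ | $\lceil\nu w^{-1/2}\rceil$ | $\lceil\nu w^{1/2}\rceil$ | $\min\{w^2,w/2\}$ | $\min\{w^3,w^2/2\}$ |
| $2\nu w^{-3/2}<k\le2\nu w^{-1/2}$ | $\lceil\nu w^{-3/2}\rceil$ | $\lceil\nu w^{3/2}\rceil$ | $w$ | $\min\{w^4,w^2/2\}$ |
| $k>2\nu w^{-1/2}$ | $\lceil\nu w^{-3/2}\rceil$ | $\lceil\nu w^{-1/2}\rceil$ | $w$ | $w^2$ |

Since $\nu\ge w^{3/2}$, every number being rounded is at least $1$, so rounding at most doubles it. This gives $bc\le4\nu^2$ in every row. It also gives $b<k$ in the last two rows and $c<k$ in the last row, which the table uses. Thus $(r,r^2)$ is feasible for $r=\lfloor w/2\rfloor$.

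*(b)* Since $T\ge m^{2/3}$, we have $S^2=u\nu$. The hypotheses give $k\ge2$ and $k=\Theta(S/u)=\Theta(\nu/S)$. Hence
$$w:=\min\{uk,\nu/k\}=\Theta(S).$$
We may assume $w\ge2$, so that $k\le\nu$. Take $b=k-1$ and $c=\lceil\nu^2/k\rceil$. Then $bc\le2\nu^2$ and $\operatorname{cap}(b)=(k-1)u\ge w/2$. Moreover,
$$\operatorname{cap}(c)\ge\min\{u\nu^2/k,\ \nu^2/k^2\}\ge w^2,$$
because $u\nu^2/k\ge u\nu=(uk)(\nu/k)$. So $(r,r^2)$ is feasible for $r=\lfloor w/2\rfloor=\Omega(S)$. ∎
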